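# How Much Opportunity Is Free? Optimal Anytime Guarantees for Improving Bandits under Fairness Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Improving Multi-Armed Bandit (IMAB) problem, each of $k$ arms gets better as it is pulled, so distributing pulls means distributing opportunities to improve. Patil, Nair, Ghalme and Khan asked whether earning reward conflicts with giving every arm enough opportunity. They showed that an $O(k)$-competitive algorithm can bring every arm to its potential eventually. We determine the trade-off quantitatively.

A *fairness rule* is a convex set $K$ in which the arms' shares of the pulls must lie at all times. For every polymatroid rule, including individual and nested group quotas, the optimal deterministic anytime competitive ratio over long horizons is exactly $\max_A |A|/g(A)^2$. Here $g(A)$ is the largest share that the rule allows the set $A$. This yields a *square-root law*: every community forming a fraction $p$ of the arms can simultaneously be guaranteed a share $1-\sqrt{1-p}$ with no increase in the optimal ratio, and no community can be guaranteed more.

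For an arbitrary convex rule, we determine the ratio up to a factor $O(\sqrt{\log k})$, against both the best allocation and the best fair allocation. This factor cannot be removed from our formula. Finally, for every rule that treats the arms symmetrically, we determine the optimal randomized ratio up to logarithmic factors.

## 1 Introduction

A school or an employer that hands out an opportunity receives something in return, and also changes what the recipient can do next. The IMAB problem of Heidari, Kearns and Roth [11] isolates this effect. The reward of an arm is an unknown, nondecreasing and concave function of the number of pulls it has received.

Patil, Nair, Ghalme and Khan [19] studied the problem when the horizon is unknown. They asked whether a decision-maker can earn as much as possible while letting all arms reach their potential. They proved that the optimal deterministic competitive ratio is $\Theta(k)$, that round robin has ratio $\Theta(k^2)$, and that their $O(k)$-competitive algorithm never permanently abandons an improving arm.

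The last guarantee has no deadline. Suppose that one arm always pays $1$ and another pays $\zeta\min\{n,3\}$ on its $n$-th pull. The second arm needs three pulls to reach its potential, but the algorithm of [19] makes it wait about $2/\zeta$ steps for the third. Alternating with round robin repairs this example at the cost of a constant factor.

Institutions, however, work under specific rules, such as minimum shares, caps, reservations for overlapping communities, and parity between groups. These rules must hold whenever the process is inspected. Which rules cost nothing? What do the others cost, and how should one act under them? We answer these questions.

**Our Results:** Let $K$ be the convex set of permitted share vectors. Let $r(K)$ be the largest $r$ such that every nonnegative vector of Euclidean length $r$ is dominated coordinatewise by a point of $K$.

1. *The exact ratio.* No deterministic algorithm obeying $K$ has ratio below $r(K)^{-2}$ (Theorem 3). For every polymatroid rule, an index algorithm attains $r(K)^{-2}(1-k/T)^{-2}$ at every horizon $T>k$ (Theorem 5). The rates $k$ and $k^2$ of [19] correspond to no constraint and to equal shares.
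2. *The square-root law.* One algorithm has the best ratio available to any deterministic algorithm and gives every community of $pk$ arms a share of at least $1-\sqrt{1-p}$. Promising more to even one community makes the ratio worse (Corollary 6).
3. *Every rule and every benchmark.* For every $K$, the optimal ratio is $O(\sqrt{\log k})\,r(K)^{-2}$ (Theorem 7), and some rules require the extra factor (Theorem 4). If the benchmark is also constrained, the upper and lower bounds hold with $1/r(K)$ replaced by a 2-convexity constant.
4. *Lotteries.* For every symmetric rule, we give a formula for the optimal randomized ratio up to logarithmic factors (Theorem 8). The algorithm is a knockout tournament in which some rounds are decided by merit and the others by lot.

Throughout, the cost of a rule means its effect on the worst-case ratio. A rule with no such cost can still lower the reward on a particular instance.

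### 1.1 Related Work

The closest work is [19]. Our lower bounds use its linear reward functions with plateaus, with slopes and plateaus now chosen according to the rule. Blum and Ravichandran [6] proved that the randomized ratio lies between $\Omega(\sqrt k)$ and $O(\sqrt k\log k)$. Their algorithm compares $f_i(n)/n$ with a threshold, and our index is a variant of this quantity. Blum et al. [5] obtained better ratios under stronger concavity. Li [14] settled the randomized ratio at $\Theta(\sqrt k+k/T)$ by probing and then committing, a pattern that two of our algorithms follow. Regret bounds for related models appear in [16, 17]. None of these works constrains the shares of the arms.

Constraints on shares are well studied for stationary stochastic bandits [1, 7, 13, 18]. Our notion of fairness extends the uniform-in-time quotas of [18] to convex sets. In those models the reward is linear in the shares, and sublinear regret against the best fair policy is possible. Neither statement holds for IMAB in general.

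We borrow several ideas from other areas.

- Algorithm 1 applies greedy allocation over a polymatroid [8, 10] to a polymatroid that grows with time.
- The update in Algorithm 2 resembles proportional response [20], and its analysis uses logarithmic telescoping in the style of [2].
- The 2-convexity constant comes from Banach lattice theory [15].
- Theorem 4 combines the tree description of the Euclidean ball in [4] with a nested-set adversary as in [3].
- Algorithm 3 is related to sequential halving [12].

## 2 Model and Preliminaries

Let $k\ge2$, let $\Delta$ be the probability simplex in $\mathbb R^k$, and let $\|\cdot\|$ be the Euclidean norm. For $A\subseteq[k]$, write $x_A=\sum_{i\in A}x_i$. Inequalities, squares, square roots and minima of vectors are taken coordinatewise.

**Model and Problem Definition:** An instance $I$ consists of functions $f_i:\{0,1,\dots\}\to[0,1]$ that are nondecreasing, have nonincreasing increments, and satisfy $f_i(0)=0$. The $n$-th pull of arm $i$ yields and reveals $f_i(n)$. Let $\mathtt{Rew}_i(N)=\sum_{n=1}^N f_i(n)$. If $N(T)$ is the vector of pull counts after $T$ steps, the algorithm earns $\mathtt{ALG}(T)=\sum_i\mathtt{Rew}_i(N_i(T))$. Algorithms are *anytime*: they are not told $T$.

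**Definition 1.** A *rule* is a compact convex set $K\subseteq\Delta$ such that every arm has a positive share at some point of $K$. An algorithm is *$K$-fair* if there is a constant $D$ such that, on every run and at every time $t$, the vector $N(t)$ is within $\ell_\infty$-distance $D$ of $tK$.

Our algorithms have tolerance $D=k$, and our lower bounds allow any $D$.

A rule is *symmetric* if it is invariant under permutations of the arms. It is a *polymatroid rule* if
$$K=\{x\in\Delta:\ x_A\le g(A)\text{ for all }A\subseteq[k]\}$$
for a monotone submodular function $g$ with $g(\emptyset)=0$ and $g([k])=1$. Feasible lower and upper quotas give such a rule whenever any two of the groups involved are disjoint or nested [9].

**Offline Optimal Algorithm:** For a nonempty compact set $L\subseteq\Delta$, define
$$\mathtt{OPT}_L(T)=\max_{y\in L}\sum_i\mathtt{Rew}_i(\lfloor Ty_i\rfloor).$$
The choice $L=K$ gives the best fair allocation. The choice $L=\Delta$ gives the usual benchmark $\mathtt{OPT}(T)$. It equals $\max_i\mathtt{Rew}_i(T)$, because $\mathtt{Rew}_i(n)/n$ is nondecreasing [11].

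**Performance Metrics:** We use the competitive ratio, with the worst instance chosen separately for each horizon.

**Definition 2.** The ratio of an algorithm at time $T$ is $\sup_I \mathtt{OPT}_L(T)/\mathbb E[\mathtt{ALG}(T)]$, taken over instances with $\mathtt{OPT}_L(T)>0$. Its *long-horizon ratio* is the limit superior of this quantity as $T\to\infty$. The infimum of the long-horizon ratio over deterministic $K$-fair algorithms is $\mathtt{CR}(K,L)$. We write $\mathtt{CR}(K)=\mathtt{CR}(K,\Delta)$, and $\mathtt{CR}^{\rm rand}(K)$ for its randomized counterpart.

**Two Geometric Parameters:** Let $h_K(d)=\max_{x\in K}\langle d,x\rangle$ and $P=\operatorname{conv}\{y^2:y\in L\}$. Define
$$r(K)=\min_{d\ge0,\ \|d\|=1}h_K(d),\qquad \lambda(K,L)=\max\{\langle d,\sqrt u\rangle:\ u\in P,\ d\ge0,\ h_K(d)\le1\}.$$
By the separation theorem, a vector $z$ is dominated by a point of $K$ if and only if $\langle d,z\rangle\le h_K(d)$ for all $d\ge0$. So $r(K)$ agrees with its description in Section 1. Likewise, $\lambda=\lambda(K,L)$ is the least number with the following property:
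$$\text{for every }u\in P\text{ there is }x\in K\text{ with }\sqrt u\le\lambda x.\tag{1}$$
In particular, $\lambda\ge1$ and $\lambda(K,\Delta)=1/r(K)$. In the language of [15], $\lambda$ is the 2-convexity constant of the identity map between the lattice norms generated by $L$ and $K$.

**Indices and Schedules:** For an integer $n\ge1$ and $y\in[n-1,n)$, the *index* of arm $i$ at $y$ is
$$w_i(y)=\frac{f_i(n)}{2n-1}.$$
Let $G_i(x)=\int_0^x2y\,w_i(y)\,dy$. The next lemma says that cumulative reward is concave in the square of the number of pulls and superadditive in the number of pulls.

**Lemma 1.** *For every arm $i$, the following hold.*

*(a) The function $w_i$ is nonincreasing, $G_i$ is nondecreasing, and $G_i(n)=\mathtt{Rew}_i(n)$ at integers.*

*(b) For all $x,y\ge0$, we have $G_i(y)\le G_i(x)+w_i(x)(y^2-x^2)$. Moreover, $G_i(x)/x^2$ is nonincreasing.*

*(c) If $N\ge\sum_l\beta_lx_l$ with $\beta_l\ge1$ and $x_l\ge0$, then $\mathtt{Rew}_i(N)\ge\sum_l\beta_lG_i(x_l)$.*

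We describe our algorithms through fractional pulls. A *schedule* is a continuous nondecreasing path $X(s)\ge0$ with $\sum_iX_i(s)=s$, such that $X(s)\in sK$ for all integers $s$. It consists of line segments, finitely many in any bounded interval. Each segment is chosen using only the values of the functions $w_i$ on $[0,X_i]$, where $X$ is the start of the segment.

**Lemma 2.** *Every schedule yields a $K$-fair anytime algorithm with tolerance $k$ such that $N(T)\ge X(T-k)$ for all $T\ge k$.*

Both lemmas are proved in Appendix A.

## 3 Lower Bounds and the Cost of Anytime Fairness

Our first result applies to every rule and every benchmark.

**Theorem 3.** *For every rule $K$ and every benchmark $L$,*

*(a) $\mathtt{CR}(K)\ge r(K)^{-2}$;*

*(b) $\mathtt{CR}(K,L)\ge\lambda(K,L)^2/8$.*

For part (a), take the direction $d$ in which $K$ is narrowest. The arms improve at a common rate until they reach plateaus proportional to $d$. The adversary stops just before the algorithm passes the last plateau, and declares that this arm would have kept improving.

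Theorem 3(a) does not reflect one further difficulty. A rule may force the algorithm to commit pulls that later turn out to be useless.

**Theorem 4.** *For infinitely many $k$, there is a polytope rule $K$ with*
$$\mathtt{CR}(K)\ge\frac{\sqrt{\log_2k}}{192}\,r(K)^{-2}.$$

This loss is specific to the anytime problem. If $T$ is known and the rule is checked only at time $T$, then every rule admits ratio $r(K)^{-2}(1-k/T)^{-2}$ (see the remark in Appendix C). Theorems 3 and 4 are proved in Appendix B.

## 4 Optimal Algorithms for Fair Improving Bandits

### 4.1 Algorithms and their Guarantees

Our first algorithm serves the arm of largest index among those that the rule currently allows.

> **Algorithm 1: Fair Index** (polymatroid rules)
>
> Start at $X=0$. In stage $s=1,2,\dots$, call a set $A$ *tight* if $X_A=s\,g(A)$. Call an arm *blocked* if it belongs to a tight set. While some arm is unblocked:
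>
> 1. Choose an unblocked arm $i$ with the largest $w_i(X_i)$.
> 2. Increase $X_i$ until it reaches the next integer or $i$ becomes blocked.

Each stage needs only polynomially many submodular minimizations.

**Theorem 5.** *For every polymatroid rule,*
$$\mathtt{CR}(K)=r(K)^{-2}=\max_{\emptyset\ne A\subseteq[k]}\frac{|A|}{g(A)^2}.$$
*Algorithm 1 is $K$-fair, and its ratio at every $T>k$ is at most $\mathtt{CR}(K)(1-k/T)^{-2}$.*

The formula gives the following values.

| Rule | $\mathtt{CR}(K)$ |
|---|---|
| No constraint | $k$ |
| Every share at least $\alpha/k$, with $\alpha\le1/2$ | $k$ |
| Every share at least $\alpha/k$, with fixed $\alpha\in(1/2,1)$ | $(1+o(1))\,k/(4\alpha(1-\alpha))$ as $k\to\infty$ |
| Equal shares | $k^2$ |
| Every share at most $\beta$, with $\beta\ge1/k$ | $\max\{k,\beta^{-2}\}$ |
| The groups of a partition receive their population shares $p_1,p_2,\dots$ | $k/\min_jp_j$ |

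It also identifies exactly which community quotas are free.

**Corollary 6 (square-root law).** *There is a deterministic algorithm with the optimal long-horizon ratio $k$ that satisfies*
$$N_A(T)\ge\Big(1-\sqrt{1-|A|/k}\Big)(T-k)\qquad\text{for all }A\subseteq[k]\text{ and }T\ge k.$$
*Conversely, let $A$ be a nonempty proper subset of $[k]$, and let $q>1-\sqrt{1-|A|/k}$. Every deterministic algorithm that guarantees $N_A(T)\ge qT-O(1)$ has long-horizon ratio greater than $k$.*

Under this algorithm each arm has at least $(T-k)/(2k)$ pulls. An arm that needs $n$ pulls to come within $\varepsilon$ of its potential therefore gets there by time $2kn+k$. This is about twice the time it would take under round robin.

For general rules, we work in epochs of lengths $E=1,2,4,\dots$. An epoch first explores for logarithmically many rounds and then exploits. Each exploration round maximizes a Nash product, weighted by the gains of the previous round.

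> **Algorithm 2: Nash Exploration** (one epoch; any $K$ and $L$)
>
> Let $J=\lceil\log_2k\rceil$, $\lambda=\lambda(K,L)$ and $\tau=E/(2\lambda J)$. To *play* $u\in P$ is to move with a velocity $x\in K$ satisfying $\lambda x\ge\sqrt u$, which exists by (1).
>
> 1. For each arm, take a point of $P$ maximizing that arm's coordinate. Let $u^{(1)}$ be the average of these $k$ points.
> 2. For $j=1,\dots,J$, play $u^{(j)}$ for time $\lambda\tau$ and set
> $$z^{(j)}=\tau\sqrt{u^{(1)}+\dots+u^{(j)}},\qquad q_i^{(j)}=w_i(z_i^{(j)})\,u_i^{(j)},$$
> $$u^{(j+1)}\in\arg\max_{u\in P}\sum_{i:\,q_i^{(j)}>0}q_i^{(j)}\ln u_i.$$
> 3. Play $\frac1J\sum_{j=1}^Ju^{(j)}$ for time $\lambda\tau J$.

For $L=\Delta$, the update simply normalizes $q^{(j)}$. For general $L$, we make no claim about running time.

**Theorem 7.** *For every rule $K$ and benchmark $L$, Algorithm 2 is $K$-fair and has ratio at most*
$$513\,\lambda(K,L)^2\sqrt{\lceil\log_2k\rceil}$$
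*at every $T\ge2k$.*

Finally, let $K$ be symmetric and let $b=\lfloor\log_2k\rfloor$. For $0\le j\le b$, let $\delta_j$ be the largest share that $K$ can give to each of $2^j$ arms at once. Put $a_j=2^j\delta_j^2$ and
$$v(K)=\max_{S\subseteq[b]}\ \min\Big\{2^{-|S|}a_0,\ \min_{j\in[b]\setminus S}a_j\Big\},\tag{2}$$
where an empty minimum is $\infty$. By Theorem 3, a deterministic algorithm has ratio at least $1/a_j$ for every $j$. Formula (2) lets a randomized algorithm skip scales, at a factor of two for each.

> **Algorithm 3: Merit-or-Lottery Tournament** (one epoch; symmetric rules)
>
> Let $S$ attain (2), and let $\tau=E/(b+1)$. Draw a uniformly random ordered list of $2^b$ distinct arms. For $j=b,b-1,\dots,0$:
>
> 1. For time $\tau$, move with a velocity in $K$ that gives share $\delta_j$ to each of the $2^j$ listed arms.
> 2. If $j\ge1$, pair consecutive arms and keep one from each pair. If $j\in S$, keep the first. Otherwise keep the one with the larger $G_i(\delta_j\tau)$, with ties going to the first.

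**Theorem 8.** *For every symmetric rule,*
$$\frac1{15\,b\,v(K)}\le\mathtt{CR}^{\rm rand}(K)\le\frac{256(b+1)^2}{v(K)}.$$
*Algorithm 3 is $K$-fair on every run and meets the upper bound at every $T\ge2k$.*

For example, suppose that every arm is guaranteed a share $(1-\varepsilon)/k$, where $1/k\le\varepsilon\le1/2$. Then $a_j=\Theta(\varepsilon^22^{-j}+2^j/k^2)$, and
$$\mathtt{CR}(K)=\Theta(k/\varepsilon),\qquad \mathtt{CR}^{\rm rand}(K)=\widetilde\Theta\Big(\min\big\{\sqrt k\,\varepsilon^{-2},\ k^{2/3}\varepsilon^{-4/3}\big\}\Big).$$

### 4.2 Proof Sketch of Theorem 5

For $\theta\ge0$, let $c_i(\theta)\in\{0,1,\dots,\infty\}$ be the number for which $w_i(y)\ge\theta$ holds exactly when $y<c_i(\theta)$.

The rule sometimes forces Algorithm 1 to serve arms of low index, and these pulls cannot be taken back. The first lemma shows that they never delay pulls of higher index. If some pulls of index at least $\theta$ are still waiting, they belong to a set that has spent its entire allowance on such pulls.

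**Lemma 9.** *For every $\theta\ge0$ and integer $s\ge0$, there is a set $A$ such that the schedule of Algorithm 1 satisfies*
$$X_A(s)=s\,g(A),\qquad X_i(s)\le c_i(\theta)\ \text{ for }i\in A,\qquad X_i(s)\ge c_i(\theta)\ \text{ for }i\notin A.$$

The second lemma shows that the value of high-index pulls is governed by their Euclidean length.

**Lemma 10.** *Let $X\ge0$, $\theta=\max_iw_i(X_i)$ and $Y=\min\{X,c(\theta)\}$. For every horizon $T\ge\|Y\|$,*
$$\sum_iG_i(Y_i)\ge\frac{\|Y\|^2}{T^2}\,\mathtt{OPT}(T).$$

Cauchy–Schwarz on the set $A$ of Lemma 9 gives $\|Y\|^2\ge s^2g(A)^2/|A|$. This matches Theorem 3(a). The details are in Appendix C.

### 4.3 Proof Sketches of Theorems 7 and 8

In Algorithm 2, a round with little gain forces a multiplicative shift towards the arms that the benchmark uses. The total shift is at most a factor of $k$, so $\log_2k$ rounds cannot all be poor.

**Lemma 11.** *In every epoch of Algorithm 2, the vector $z=z^{(J)}$ satisfies*
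$$\sum_iG_i(z_i)\ge\frac{\tau^2J}{2}\,\max_{y\in L}\sum_iw_i(z_i)y_i^2.$$

This alone gives ratio $O(\lambda^2J)$. Exploitation then reaches $\sqrt J\,z$ and recovers a factor of $\sqrt J$ (Appendix D).

In Algorithm 3, there are two cases. If strong opponents are common in the merit rounds, they supply the reward. If they are rare, the best arm wins with probability $\Omega(2^{-|S|})$. For the lower bound, we give the arms independent random plateaus, arranged so that each scale with small $a_j$ halves the chance of finding the best arm (Appendix E).

## 5 Conclusion and Future Work

For deterministic algorithms, reward and guaranteed opportunity are aligned exactly up to the square-root law. Beyond that point, the cost of a rule is a geometric quantity. It is exact for polymatroid rules and correct within $O(\sqrt{\log k})$ for all others.

Several questions remain. We do not know the randomized ratio for asymmetric rules, and the bounds in Theorem 8 differ by logarithmic factors. It would also be useful to characterize all rules for which $\mathtt{CR}(K)=r(K)^{-2}$.

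## A Additional Preliminaries

**Proof of Lemma 1.** Concavity and $f_i(0)=0$ make $f_i(n)/n$ nonincreasing. The factor $n/(2n-1)$ is also decreasing, so $w_i$ is nonincreasing. The rest of (a) follows from $w_i\ge0$ and $\int_{n-1}^n2y\,dy=2n-1$.

The function $u\mapsto G_i(\sqrt u)$ has right derivative $w_i(\sqrt u)$. It is therefore concave, and it vanishes at $0$. This gives (b).

For (c), let $R$ be the piecewise linear interpolation of $\mathtt{Rew}_i$. On each interval $[n-1,n]$, the function $G_i$ is convex and agrees with $R$ at the endpoints. Hence $G_i\le R$. Since $f_i$ is nonnegative and nondecreasing, $R$ is nondecreasing and convex, with $R(0)=0$. Thus $R$ is superadditive and $R(\beta x)\ge\beta R(x)$ for $\beta\ge1$. ∎

**Proof of Lemma 2.** Pull every arm once. Then follow the path, pulling arm $i$ whenever $X_i$ reaches a positive integer. Simultaneous pulls are made in any order. When a new segment has to be chosen, arm $i$ has been pulled $\lfloor X_i\rfloor+1$ times, so $w_i$ is known on $[0,X_i]$.

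Let $T\ge k$, and suppose that the $T$-th pull occurs at parameter $s$. Then $X_i(s)\le N_i(T)\le X_i(s)+1$ for all $i$. Summing gives $s\ge T-k$, and hence $N(T)\ge X(T-k)$.

Write $X(T-k)=(T-k)x$ with $x\in K$. The vectors $N(T)-(T-k)x$ and $kx$ are nonnegative, and each has sum $k$. So $\|N(T)-Tx\|_\infty\le k$. For $T<k$, the tolerance is met trivially. ∎

**Epochs.** Let $T\ge2k$, and let $E$ be the length of the last epoch completed by parameter $T-k$. The next epoch ends at $4E-1>T-k\ge T/2$. Therefore
$$T/8\le E\le T.\tag{3}$$

In all lower-bound proofs, constants in $O(\cdot)$ may depend on $K$, $L$ and the tolerance $D$. They do not depend on the horizon or the instance.

## B Missing Proofs from Section 3

For each fixed $d\ge0$, a $K$-fair algorithm satisfies
$$\langle d,N(t)\rangle\le t\,h_K(d)+O(1).\tag{4}$$

### B.1 Proof of Theorem 3

Fix a deterministic $K$-fair algorithm.

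*Part (a).* Choose a unit vector $d\ge0$ with $h_K(d)=r=r(K)$, and note that $r\le1$. For a large integer $M$, put $c_i=\lceil Md_i\rceil$ and $H=\lceil2M/r\rceil$. Run the algorithm on
$$f_i(n)=\min\{n,c_i\}/H.$$
Let $T$ be the first time up to $H$ at which $N(T)\ge c$. If there is no such time, let $T=H$. In both cases $M\le T\le H$, and some arm $j$ has $N_j(T)\le c_j$.

Replace $f_j$ by $\min\{n,H\}/H$. The first $T$ steps do not change, and now $H\cdot\mathtt{OPT}(T)\ge T^2/2$. By (4),
$$\langle c,N(T)\rangle\le MrT+O(T).$$

If $N(T)\ge c$, then
$$H\cdot\mathtt{ALG}(T)=\langle c,N(T)\rangle-\sum_i\frac{c_i(c_i-1)}2\le MrT-\frac{M^2}2+O(T)\le\frac{r^2T^2}2+O(T).$$
Otherwise $T\ge2M/r$, and
$$H\cdot\mathtt{ALG}(T)\le\langle c,N(T)\rangle\le\frac{r^2T^2}2+O(T).$$
Letting $M\to\infty$ proves (a).

*Part (b).* Choose $u\in P$ and $d\ge0$ with $h_K(d)\le1$ and $\langle d,z\rangle=\lambda$, where $z=\sqrt u$. We may assume that $d_i=0$ whenever $z_i=0$. For a large $T$, put
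$$\sigma_i=d_i/z_i,\qquad c_i=2Tz_i/\lambda,\qquad f_i(n)=\eta\,\sigma_i\min\{n,c_i\}.$$
Here $\sigma_i=0$ if $z_i=0$, and $\eta>0$ is small enough to keep all rewards in this proof at most $1$.

Run the algorithm for $T$ steps, and let $U=\{i:N_i(T)\le c_i\}$. For $i\in U$, replace $f_i$ by $\eta\sigma_i\min\{n,T\}$. The run does not change. By (4),
$$\mathtt{ALG}(T)\le\eta\,\frac{2T}\lambda\langle d,N(T)\rangle\le\eta\Big(\frac{2T^2}\lambda+O(T)\Big)$$
and
$$\sum_{i\notin U}d_iz_i\le\frac\lambda{2T}\langle d,N(T)\rangle\le\frac\lambda2+O(1/T).$$
Consequently $\sum_{i\in U}\sigma_iu_i=\sum_{i\in U}d_iz_i\ge\lambda/2-O(1/T)$.

Since $u$ is a convex combination of vectors $y^2$ with $y\in L$, some $y\in L$ has $\sum_{i\in U}\sigma_iy_i^2\ge\lambda/2-O(1/T)$. Hence $\mathtt{OPT}_L(T)\ge\eta(\lambda T^2/4-O(T))$. Letting $T\to\infty$ proves (b). ∎

### B.2 Proof of Theorem 4

**The rule.** Fix $p\ge1$. Take a complete binary tree of height $H=2p$, which has $4^p$ leaves. Let $\omega_a=a\pi/(2H)$ for $a=0,\dots,H$. Consider variables $\phi_e$ for all nodes $e$, and $\psi_{e,a}\ge0$ for internal nodes $e$, subject to
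$$\phi_{\rm root}=1,\qquad \phi_e=\sum_a\psi_{e,a},\qquad (\phi_{e0},\phi_{e1})=\sum_a\psi_{e,a}(\cos\omega_a,\sin\omega_a).\tag{5}$$
Here $e0$ and $e1$ are the children of $e$. In every solution, all variables lie in $[0,1]$.

There is one arm for each leaf, one for each pair $(e,a)$, and one spare arm. Thus $4^p\le k\le(2p+2)4^p\le16^p$.

In the *even solution* of (5), $\psi_{e,a}=\phi_e/(H+1)$ for all $e$ and $a$. All its variables are positive. Let $\xi$ be the minimum of $\psi_{e,a}/(2k)$ in that solution.

Each solution of (5) defines a share vector. Leaf $e$ receives $\xi\phi_e$, arm $(e,a)$ receives $\psi_{e,a}/(2k)$, and the spare arm receives the remainder, which is at least $1/2$. Let $K$ be the polytope of these vectors.

**Claim 1.** $r(K)\ge\xi/4$.

*Proof.* Put $\kappa=\cos(\pi/(4H))$, so that $\kappa^H\ge1-\pi^2/(32H)>1/2$. The convex hull of the origin and the points $(\cos\omega_a,\sin\omega_a)$ contains the quarter disc of radius $\kappa$. So every nonnegative pair of norm at most $\kappa\phi_e$ is dominated by a permitted pair $(\phi_{e0},\phi_{e1})$.

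Let $y\ge0$ be a vector on the leaves with $\|y\|\le1/2$. Write $y|_e$ for its restriction to the leaves below $e$. Going down the tree, we can maintain
$$\phi_e\ge\kappa^{-\operatorname{height}(e)}\,\big\|y|_e\big\|.$$
Hence some solution dominates $y$ on the leaves.

Now let $z\ge0$ be a vector on all arms with $\|z\|\le\xi/4$. Some point of $K$ dominates $2z$ on the leaves. The even solution dominates $2z$ on all other arms. The average of these two points dominates $z$. ∎

**Claim 2.** *For any $K$-fair algorithm and any $t<t'$, the restriction of $N(t')-N(t)$ to the leaves has norm at most $\xi(t'-t)+O(1)$.*

*Proof.* Let $(\phi,\psi)$ and $(\phi',\psi')$ be solutions that witness fairness at times $t$ and $t'$. Put $(\hat\phi,\hat\psi)=t'(\phi',\psi')-t(\phi,\psi)$. This vector satisfies the equations (5) with root value $t'-t$. Pull counts do not decrease, so $\hat\psi\ge-O(1)$. Therefore
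$$\|(\hat\phi_{e0},\hat\phi_{e1})\|\le\sum_a|\hat\psi_{e,a}|\le|\hat\phi_e|+O(1).$$
The norm of $\hat\phi$ on a level of the tree thus grows by at most $O(1)$ from one level to the next. On the leaves, $N(t')-N(t)=\xi\hat\phi+O(1)$. ∎

**The adversary.** Fix a deterministic $K$-fair algorithm. Only leaves will give reward. There are $p$ phases of $\tau$ steps each, and $T=p\tau$. Let $\ell=\xi\tau+O(1)$ be the bound of Claim 2 for one phase. Put
$$m_j=4^{p-j+1},\qquad c_j=3\ell/\sqrt{m_j},\qquad \eta=1/\max\{T,c_p\}.$$

Phase $j$ begins with $m_j$ *active* leaves, each pulled at most $c_j/2$ times. Initially all leaves are active. During phase $j$, an active leaf pays $\eta\min\{n,c_j\}$ on its $n$-th pull.

By Claim 2, at most $4\ell^2/c_j^2=4m_j/9$ active leaves finish the phase with more than $c_j$ pulls. Keep $m_j/4$ of the other active leaves active. The remaining ones keep the reward function $\eta\min\{n,c_j\}$ forever. Since $c_{j+1}=2c_j$, the next phase can begin.

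After phase $p$, one leaf is active. Give it the function $\eta\min\{n,T\}$. A leaf that stays active has only ever shown the rewards $\eta n$, so the run is consistent with one fixed instance. On this instance $\mathtt{OPT}(T)\ge\eta p^2\tau^2/2$.

For each leaf $i$, let $C_i=c_j$, where $j$ is the last phase that it began as an active leaf. Then $\|C\|^2\le\sum_jm_jc_j^2=9p\ell^2$. The final leaf counts have norm at most $p\ell$. By Cauchy–Schwarz,
$$\mathtt{ALG}(T)\le\eta\sum_iC_iN_i(T)\le3\eta\,p^{3/2}\ell^2.$$
Letting $\tau\to\infty$ and using Claim 1, we obtain
$$\mathtt{CR}(K)\ge\frac{\sqrt p}{6\xi^2}\ge\frac{\sqrt p}{96\,r(K)^2}.$$
Finally, $p\ge\frac14\log_2k$. ∎

## C Proof of Theorem 5: Competitive Analysis of Algorithm 1

During stage $s$, the algorithm maintains $X_A\le s\,g(A)$ for all $A$. By submodularity, a union of tight sets is tight, so the set of blocked arms is tight. The stage therefore ends with $X_{[k]}=s$ and $X\in sK$. Each stage adds total mass one and has at most $2k$ iterations. Thus Algorithm 1 defines a schedule, and it is $K$-fair by Lemma 2.

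**Proof of Lemma 9.** Fix $\theta$ and write $c=c(\theta)$. We use induction on $s$. For $s=0$, take $A=[k]$. Suppose that $A$ works for $X=X(s)$.

Consider the first moment in stage $s+1$, between iterations, at which every arm of index at least $\theta$ is blocked. Let $Z$ be the position and $B$ the set of blocked arms at that moment.

Up to that moment, the stage increases only coordinates that lie below $c_i$. It does not take them past $c_i$, because it pauses at every integer. Hence $Z=X$ outside $A$, and $Z\le c$ on $A$.

Using the tightness of $A$ at time $s$, and then the submodularity and monotonicity of $g$, we get
$$Z_{B\setminus A}=X_{A\cup B}-X_A\le s\big(g(A\cup B)-g(A)\big)\le(s+1)\big(g(B)-g(A\cap B)\big).$$
Since $Z_B=(s+1)g(B)$, it follows that $Z_{A\cap B}\ge(s+1)g(A\cap B)$. So $A'=A\cap B$ is tight.

The coordinates in $A'$ do not move again during the stage, and they are at most $c_i$. An arm outside $A$ already had $X_i\ge c_i$. An arm outside $B$ has $Z_i\ge c_i$ by the choice of $Z$. Therefore $A'$ works for $X(s+1)$. ∎

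**Proof of Lemma 10.** We have $w_i\ge\theta$ on $[0,Y_i)$ and $w_i\le\theta$ on $[Y_i,\infty)$. So $Y_i$ maximizes $G_i(y)-\theta y^2$ over $y\ge0$. Call the maximum $\pi_i$, and note that $\pi_i\ge0$.

Let $*$ be an optimal arm for horizon $T$. Then $\mathtt{OPT}(T)=G_*(T)\le\pi_*+\theta T^2$. As $\|Y\|\le T$,
$$\sum_iG_i(Y_i)=\sum_i\pi_i+\theta\|Y\|^2\ge\frac{\|Y\|^2}{T^2}\big(\pi_*+\theta T^2\big)\ge\frac{\|Y\|^2}{T^2}\,\mathtt{OPT}(T).\qquad∎$$

**Proof of Theorem 5.** Put $\rho=\max_{A\ne\emptyset}|A|/g(A)^2$. Let $s=T-k$ and $X=X(s)$, and define $\theta$ and $Y$ as in Lemma 10.

An arm attaining $\theta$ has $X_i<c_i(\theta)$, so the set $A$ of Lemma 9 is nonempty. On $A$ we have $Y=X$. Hence
$$T^2\ge\|Y\|^2\ge\frac{X_A^2}{|A|}=\frac{s^2g(A)^2}{|A|}\ge\frac{s^2}\rho.$$
Lemmas 1(a), 2 and 10 now give
$$\mathtt{ALG}(T)\ge\frac{(1-k/T)^2}{\rho}\,\mathtt{OPT}(T).$$
Thus $\mathtt{CR}(K)\le\rho$.

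Taking $d=\mathbf 1_A/\sqrt{|A|}$ in the definition of $r(K)$ shows that $\rho\le r(K)^{-2}$. Theorem 3(a) gives $r(K)^{-2}\le\mathtt{CR}(K)$. So all three quantities are equal. ∎

**Proof of Corollary 6.** Theorem 3(a) with $K=\Delta$ shows that no deterministic algorithm has long-horizon ratio below $k$.

The function $g(A)=\sqrt{|A|/k}$ is monotone and submodular. For this rule, Theorem 5 gives ratio $k$. By Lemma 2,
$$N_A(T)\ge X_A(T-k)\ge\big(1-g([k]\setminus A)\big)(T-k).$$

For the converse, we may assume that $q<1$. The algorithm is $K$-fair for $K=\{x\in\Delta:x_A\ge q\}$. Taking $d$ proportional to the indicator of $[k]\setminus A$ gives
$$r(K)^{-2}\ge\frac{k-|A|}{(1-q)^2}>k.$$
Now apply Theorem 3(a). ∎

**Remark (fairness only at a known horizon).** Let $K$ be any rule. Increase a coordinate of largest index, ignoring the rule, until $\|X\|=r(K)(T-k)$. The largest index never increases along this path, so $Y=X$ in Lemma 10. By the definition of $r(K)$, we can then increase $X$ to a point of $(T-k)K$. After rounding as in Lemma 2, the allocation is fair at time $T$ and has ratio at most $r(K)^{-2}(1-k/T)^{-2}$.

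## D Proof of Theorem 7: Competitive Analysis of Algorithm 2

All velocities lie in $K$, so $X(s)\in sK$. After round $j$ of an epoch,
$$X\ge\tau\sum_{l\le j}\sqrt{u^{(l)}}\ge z^{(j)}.$$
So the indices used by the algorithm are known, and it defines a schedule. The maximum defining $u^{(j+1)}$ is attained and finite, because $P$ is compact and $u^{(j)}$ has finite objective value.

**Proof of Lemma 11.** Put $\gamma_j=\sum_iq_i^{(j)}$ and $z^{(0)}=0$. By Lemma 1(b),
$$G_i(z_i^{(j)})-G_i(z_i^{(j-1)})\ge\tau^2q_i^{(j)}.$$
Summing over $i$ and $j$ gives
$$\sum_iG_i(z_i)\ge\tau^2\sum_{j=1}^J\gamma_j.\tag{6}$$

Fix $y\in L$ and let $\Gamma=\sum_iw_i(z_i)y_i^2$. We may assume that $\Gamma>0$. Define the probability vector $\nu_i=w_i(z_i)y_i^2/\Gamma$. Sums weighted by $\nu$ run over its support.

On this support, $u_i^{(1)}\ge y_i^2/k>0$ and $w_i(z_i^{(j)})\ge w_i(z_i)>0$. By induction, $q_i^{(j)}$ and $u_i^{(j+1)}$ are positive there for all $j\le J$.

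The first-order optimality condition for $u^{(j+1)}$, tested at $y^2\in P$, gives
$$\gamma_j\ge\sum_{i:\,q_i^{(j)}>0}q_i^{(j)}\frac{y_i^2}{u_i^{(j+1)}}\ge\Gamma\sum_i\nu_i\frac{u_i^{(j)}}{u_i^{(j+1)}}.$$
Take logarithms, apply Jensen's inequality, and sum over $j$:
$$\sum_{j=1}^J\ln\frac{\gamma_j}\Gamma\ge\sum_i\nu_i\ln\frac{u_i^{(1)}}{u_i^{(J+1)}}\ge-\ln k.$$
The last step holds because $u^{(1)}\ge u/k$ for every $u\in P$.

By the AM–GM inequality, $\frac1J\sum_j\gamma_j\ge\Gamma k^{-1/J}\ge\Gamma/2$. Substituting this in (6) proves the lemma. ∎

**Proof of Theorem 7.** Consider the epoch in (3). For this epoch, $T/\tau\le16\lambda J$. Let $z=z^{(J)}$ and $W=\sum_iG_i(z_i)$. By Lemmas 1 and 11,
$$\mathtt{OPT}_L(T)\le\max_{y\in L}\sum_iG_i(Ty_i)\le W+T^2\max_{y\in L}\sum_iw_i(z_i)y_i^2\le W\Big(1+\frac{2T^2}{\tau^2J}\Big)\le513\lambda^2JW.$$

Step 3 of the epoch increases $X$ by at least
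$$\tau J\sqrt{\tfrac1J\textstyle\sum_{j\le J}u^{(j)}}=\sqrt J\,z.$$
So $N(T)\ge\sqrt J\,z$ by Lemma 2, and Lemma 1(c) gives $\mathtt{ALG}(T)\ge\sqrt J\,W$. ∎

## E Proof of Theorem 8

By averaging over permutations, the largest total share that $K$ allows a set of $2^j$ arms is $2^j\delta_j$. It follows that
$$\delta_j\le\delta_{j-1}\le2\delta_j.\tag{7}$$
Write $v=v(K)$.

### E.1 Upper Bound

All velocities lie in $K$, and each score $G_i(\delta_j\tau)$ is known when it is used. So Algorithm 3 defines a schedule on every run.

Consider the epoch in (3). Let $*$ be an optimal arm for horizon $T$, and put $Q=(\tau/T)^2\,\mathtt{OPT}(T)$. Call arm $i$ *$j$-strong* if $G_i(\delta_j\tau)\ge\delta_j^2Q$. By Lemma 1(b), arm $*$ is $j$-strong for every $j$. By Lemmas 1(c) and 2,
$$\mathtt{ALG}(T)\ge Q\sum_{j=0}^b\delta_j^2\cdot\#\{\text{$j$-strong arms listed in round }j\}.\tag{8}$$

Each arm listed in round $j$ is the winner of a block of $2^{b-j}$ initial positions. The winner is a fixed function of the ordered contents of the block. For $j\ge1$, let $p_j$ be the probability that this winner is $j$-strong when the block is filled uniformly with distinct arms other than $*$.

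*Case 1: $\sum_{j\in[b]\setminus S}p_j\ge1/2$.* For $j\ge1$, a block has at most $k/2$ positions, so it avoids $*$ with probability at least $1/2$. By (8),
$$\mathbb E[\mathtt{ALG}(T)]\ge Q\sum_{j\in[b]\setminus S}2^j\delta_j^2\,\frac{p_j}2\ge\frac{vQ}4.$$

*Case 2: $\sum_{j\in[b]\setminus S}p_j<1/2$.* Exactly $2^{b-|S|}$ initial positions lie on the winning side of every lottery round. Arm $*$ occupies one of them with probability $2^{b-|S|}/k\ge2^{-|S|}/2$.

Condition on such a position. In round $j$, the winner of the opposing block is $j$-strong with probability $p_j$. Arm $*$ can lose a merit round $j$ only to a $j$-strong arm. By the union bound, it reaches round $0$ with conditional probability at least $1/2$. By (8),
$$\mathbb E[\mathtt{ALG}(T)]\ge\frac{2^{-|S|}a_0Q}4\ge\frac{vQ}4.$$

In both cases, the bound follows from $\tau/T\ge1/(8(b+1))$. ∎

### E.2 Lower Bound

Fix a randomized $K$-fair algorithm with tolerance $D$. Let $j_1>\dots>j_\ell$ be the indices $j\in[b]$ with $a_j\le v$. Using this set in (2) shows that
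$$2^{-\ell}a_0\le v.\tag{9}$$

If $\ell=0$, take one arm with reward $\min\{n,T\}/T$ and make all other rewards zero. This arm receives at most $\delta_0T+D$ pulls, so the long-horizon ratio is at least $1/a_0\ge1/v$. Assume from now on that $\ell\ge1$.

**The random instance.** For $t\in[\ell]$, put
$$m_t=2^{j_t},\qquad c_t=\delta_{j_t-1}T+D.$$
Also put $m_{\ell+1}=2^{-\ell}$, $c_{\ell+1}=T+D$ and $\eta=1/(T+D)$. By (7), the numbers $c_t$ are nondecreasing. The numbers $\rho_t=2m_{t+1}/m_t$, for $t\in[\ell]$, lie in $(0,1]$.

Give each of the first $m_1$ arms an independent *type* in $[\ell+1]$, with
$$\Pr[\text{type}>t\mid\text{type}\ge t]=\rho_t.$$
An arm of type $t$ has reward function $\eta\min\{n,c_t\}$. All other arms give zero reward.

Type $\ell+1$ has probability $\prod_t\rho_t=1/m_1$, so some arm has this type with probability at least $1-1/e$. Hence
$$\mathbb E[\mathtt{OPT}(T)]\ge(1-1/e)\,\eta T^2/2.\tag{10}$$

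**Few arms pass each plateau.** For $t\in[\ell]$, let $Z_t$ count the arms of type greater than $t$ that receive more than $c_t$ pulls. Put $Z_0=m_1$. We claim that
$$\mathbb E[Z_t]\le m_{t+1}\qquad(0\le t\le\ell).\tag{11}$$

Let $t\ge1$. Any $m_t/2$ arms together receive at most $(m_t/2)c_t$ pulls, by fairness. So fewer than $m_t/2$ arms receive more than $c_t$ pulls.

Now fix the algorithm's coins and the types of all arms except $i$. The types $t,\dots,\ell+1$ all give the same rewards on the first $\lfloor c_t\rfloor$ pulls. So whether $N_i(T)>c_t$ does not depend on which of these types arm $i$ has. It follows that
$$\Pr[\text{type}_i>t,\ N_i(T)>c_t]=\rho_t\Pr[\text{type}_i\ge t,\ N_i(T)>c_t].$$
Summing over $i$ gives $\mathbb E[Z_t]\le\rho_tm_t/2=m_{t+1}$, which proves (11).

**The reward of the algorithm.** Assign each of the first $m_1$ arms to the smallest $t\in[\ell]$ such that its type is at most $t$ or $N_i(T)\le c_t$. If there is no such $t$, leave it unassigned.

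At most $Z_{t-1}$ arms are assigned to $t$, and each of their pulls pays at most $\eta c_t$. Split them into at most $1+Z_{t-1}/m_t$ groups of size at most $m_t$. By (11), the expected number of groups is at most $2$. Each group receives at most $m_t\delta_{j_t}T+O(1)$ pulls. By (7), it earns at most
$$\eta\big(m_t\delta_{j_t}\delta_{j_t-1}T^2+O(T)\big)\le\eta\big(2a_{j_t}T^2+O(T)\big)\le\eta\big(2vT^2+O(T)\big).$$

At most $Z_\ell$ arms are unassigned. Each receives at most $\delta_0T+D$ pulls, and so earns at most $\eta(a_0T^2/2+O(T))$. Using (9) and (11), we conclude that
$$\mathbb E[\mathtt{ALG}(T)]\le\eta\Big(\big(4\ell+\tfrac12\big)vT^2+O(T)\Big).$$

The worst-case ratio at time $T$ is at least $\mathbb E[\mathtt{OPT}(T)]/\mathbb E[\mathtt{ALG}(T)]$. By (10), the long-horizon ratio is therefore at least
$$\frac{1-1/e}{(8\ell+1)v}\ge\frac1{15\,b\,v}.\qquad∎$$
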